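# The Cost of Instance Retraction in Version Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which hereditary families of concept languages allow training instances to be retracted at subpolynomial cost, when version spaces are assembled from stored pieces. For ordinary version spaces and random retractions, this is possible exactly when the near misses of the languages form sparse graphs. For noisy data and worst-case retractions, it is possible exactly when the VC density is 1. For weighted voting we find the optimal arithmetic cost for every individual language, up to logarithmic factors. None of the lower bounds rests on a hardness assumption.

## 1 Introduction

A version space contains the descriptions of a concept language that agree with the training data [19]. Adding an instance discards descriptions, and retracting it must bring the right ones back. With inductive databases in mind, Smirnov, Sprinkhuizen-Kuyper and van den Herik [21] asked for more efficient representations under retraction. Their one-sided instance-based boundary sets retract instances of one sign in constant time, and instances of the other sign in time linear in the data. They need two structural properties of the language.

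The general question remains: *for which languages can retraction be cheap, and what prevents it in the others?* We study it for hereditary families, that is, families closed under deleting descriptions and instances. This suits inductive databases, where a query may impose any side constraint on the descriptions. Let $N$ be the size of a language and $d$ the VC density of its family. We prove three results.

- **Exact version spaces.** A random instance can be retracted at cost $N^{o(1)}$ if and only if the descriptions that misclassify exactly two training instances always form a graph with almost linearly many edges (theorem 19).
- **Noisy data.** The best-fitting descriptions can be maintained at worst-case cost $N^{o(1)}$ if and only if $d=1$. For finite $d$ the optimal exponent lies between $(d-1)/(2d-1)$ and $(d-1)/d$ (theorem 20).
- **Weighted voting.** For each single language, the optimal cost is its largest number of distinct labellings per instance, up to a factor $O(\log^3N)$ (theorem 21).

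The first two lower bounds hold in the semigroup model of range searching, even with $2^{N^{o(1)}}$ precomputed pieces. The third holds for all arithmetic programs.

Two new ingredients drive the proofs. One decomposes version spaces using only the sparsity of near misses, without geometry or closure properties. The other shows that superlinear growth of a language always produces a dense graph.

Section 2 fixes the notions, and section 3 finds the dense graphs. Section 4 presents two representations, and section 5 proves the lower bounds. Section 6 assembles the main theorems. Earlier work is compared in section 7, and section 8 concludes.

## 2 Formalisation

Subsection 2.1 defines version spaces and their operations. Subsection 2.2 measures the growth of languages. Subsection 2.3 gives the cost model.

### 2.1 Version Spaces

**Definition 1 (Concept Language).** A language on a finite universe $I$ is a nonempty set $L\subseteq\{0,1\}^I$. A description $c\in L$ covers $x$ if $c(x)=1$. The size of $L$ is $N=|L|+|I|$. For $S\subseteq I$, the set of distinct restrictions to $S$ is written $L_S$.

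**Definition 2 (Version Spaces).** Let $T$ be a multiset of labelled instances. The *exact* version space $VS(T)$ consists of the descriptions that misclassify no member of $T$. The *best-fit* version space consists of those that misclassify the fewest.

The two coincide unless $VS(T)$ has collapsed, that is, become empty. The four operations of [21] are addition, retraction, the test for collapse, and classification by unanimous vote. Under noise one may also use the Bayesian vote.

**Definition 3 (Weighted Voting).** Each description has a fixed positive prior, and each training instance arrives with a penalty in $(0,1)$. The weight of a description is its prior times the penalties of the instances that it misclassifies. The vote for $x$ is the fraction of the total weight that covers $x$.

### 2.2 Families and Their Growth

**Definition 4 (Hereditary Family, Density).** A family of languages is hereditary if it is closed under taking nonempty subsets of $L$ and restrictions $L_S$. Let $\pi(m)$ be the largest $|L|$ of a member with at most $m$ instances. The VC density of the family is
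$$d=\limsup_{m\to\infty}\frac{\log\pi(m)}{\log m}.$$

All families below are hereditary and have unbounded $\pi$. Then $d\ge1$, because $M$ descriptions can be told apart by $M-1$ instances. By the Sauer–Shelah lemma, $d$ is finite exactly when the VC dimension is bounded. Otherwise the family contains a copy of every language. Terms $o(1)$ refer to $N\to\infty$ within a fixed family.

**Definition 5 (Trace Ratio).** $\rho(L)=\max_{\emptyset\ne S\subseteq I}|L_S|/|S|$.

The density fixes the exponent of the trace ratio.

**Lemma 6.** *Let $d$ be finite. Every member satisfies $\rho\le N^{1-1/d+o(1)}$. If $1<\delta<d$, then arbitrarily large members satisfy $\rho\ge(N/2)^{1-1/\delta}$.*

*Proof.* For $\delta>d$ there is a constant $a$ with $\pi(m)\le am^\delta$. Hence $|L_S|\le N^{1-1/\delta}(a|S|^\delta)^{1/\delta}$, which gives the first claim. For $1<\delta<d$, arbitrarily large members have $|L|\ge|I|^\delta$. For these, $\rho\ge|L|/|I|\ge|L|^{1-1/\delta}$ and $|L|\ge N/2$. □

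We use two published facts. The first is the packing lemma [13] applied to the dual set system, whose VC dimension is bounded by [3].

**Theorem 7.** *For all $D$ and $\mu>0$ there is a number $t$ with the following property. Every language of VC dimension at most $D$ has a set $S_0$ of at most $t$ instances such that, for each $x\in I$, some $x'\in S_0$ satisfies $c(x)\ne c(x')$ for at most $\mu|L|$ descriptions.*

The second concerns the Littlestone dimension [17], a nonnegative integer that is at least the VC dimension. If an instance splits a language into two nonempty parts, then one of them has smaller Littlestone dimension than the language.

### 2.3 Piecewise Representations

An inductive database returns a summary of a version space, such as its most preferred member, its boundary sets, or whether some member meets a constraint. Each of these summaries can be computed for a union from the summaries of its two parts. This leads to the semigroup model [11,6], which we phrase in terms of sets.

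**Definition 8 (Piecewise Representation).** Given $L$ and the initial training data, a piecewise representation chooses a *stock* of subsets of $L$, called pieces. During an operation it may create further pieces, each the union of two existing ones. After the operation the version space must be a piece, unless it is empty. The cost is the number of unions. The stock is *subexponential* if it has $2^{N^{o(1)}}$ pieces.

Our lower bounds treat all other computation as free and allow randomisation. Our upper bounds count all the time spent in an operation on a random-access machine, where a union is a record with two pointers.

## 3 Graphs in Concept Languages

Subsection 3.1 defines the graphs that obstruct retraction. Subsection 3.2 shows that dense ones occur whenever $d>1$.

### 3.1 Near-Miss Graphs and Difference Graphs

**Definition 9 (Tests and Their Graph).** A *single test* is a labelled instance. Its value on $c$ is 1 if $c$ misclassifies it and 0 otherwise. A *pair test* is an ordered pair $(x,x')$ of instances, with value $c(x)-c(x')$.

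The graph of tests $f_1,\dots,f_n$ has vertices $1,\dots,n$. A pair $\{a,b\}$ is an edge if some description $c$, its *witness*, has $f_a(c)=f_b(c)=1$ and value 0 on all the other tests. For distinct single tests we call it a *near-miss graph*. For pair tests we call it a *difference graph*.

**Definition 10 (Sparse Family).** Let $\nabla(L)\ge1$ be the least number such that every near-miss graph of $L$ with $n$ vertices has at most $\nabla(L)\,n$ edges. A family is *sparse* if, for every $\varepsilon>0$, its near-miss graphs with $n$ vertices have $O(n^{1+\varepsilon})$ edges.

In a sparse family $\nabla=N^{o(1)}$. A family with $d=1$ is sparse, since a near-miss graph with $n$ vertices has at most $\pi(n)$ edges. The converse fails.

*Example 1.* Take instances $x_1,\dots,x_k,y_1,\dots,y_k$ and descriptions $(a,b)\in\{1,\dots,k\}^2$. Let $(a,b)$ cover $y_j$ when $j=b$. In the language $L_k^{=}$ it covers $x_i$ when $i=a$, and in $L_k^{\le}$ when $i\le a$. Each sequence generates a family of density 2.

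Labelling all instances of $L_k^=$ as negative gives the near-miss graph $K_{k,k}$.

In $L_k^\le$, the only $x$-instances that can lie on an edge are the two positive ones of largest index and the two negative ones of smallest index. Among $n$ tests they lie on at most $4n$ edges. The other edges are determined by $b$, so there are at most $n+1$ of them. Thus $\nabla\le6$, and this family is sparse. □

### 3.2 Superlinear Growth Forces Dense Graphs

A test *touches* a description if its value there is nonzero. A language with $m$ instances and $M$ descriptions is *$\delta$-balanced* if $|L_S|\le M(|S|/m)^\delta$ for all nonempty $S$. In such a language, a large set of descriptions needs many instances to be told apart. The next lemma turns this into edges.

**Lemma 11.** *Fix $\eta,\mu,\nu\in(0,1]$, $\delta>1+\eta$ and $t\ge0$, and put $\lambda=(1+\eta)/\delta$. Let $L$ be $\delta$-balanced, with $m$ sufficiently large in terms of these parameters. Let $K\subseteq L$ and $S_0\subseteq I$ satisfy $|K|\ge\nu M$ and $|S_0|\le t$. Suppose that tests $f_x$ $(x\in I)$, all of one kind, satisfy:*

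1. *$c(x)$ is determined by $f_x(c)$ and the restriction of $c$ to $S_0$;*
2. *each test touches at most $\mu M$ members of $K$.*

*Then, for some $n\ge\sqrt{\eta\nu/(4\mu)}$, there are at most $n$ tests of that kind whose graph has at least $2^{-26}\eta\nu\,n^{2-\lambda}$ edges.*

*Proof.* *Choosing a scale.* By condition 1, at most $2^t$ members of $K$ are touched by no test. Balance with $|S|=1$ gives $M\ge m^\delta$, so $2^t\le\nu M/2$.

Order the tests greedily, each time taking one that touches the most members of $K$ not yet touched. Let $b_1\ge\dots\ge b_m$ be these numbers. Their sum is at least $\nu M/2$. Choose $R$ to maximise $b_RR^{1+\eta}$, and write $b=b_R$. Since $\sum_i i^{-1-\eta}\le2/\eta$,
$$b\ge\frac{\eta\nu M}{4R^{1+\eta}}.\tag{1}$$
Condition 2 gives $b\le\mu M$, and therefore $R^2\ge\eta\nu/(4\mu)$.

Call the tests in positions $\lceil R/2\rceil,\dots,R$ *main*. Their number $q$ satisfies $R/2<q\le R$. For each main position $i$, let $B_i$ consist of $b$ of the descriptions first touched at step $i$. The union $B$ of these disjoint sets has $qb$ members. It is untouched before step $\lceil R/2\rceil$. So every test touches at most $b_{\lceil R/2\rceil}\le2^{1+\eta}b\le4b$ members of $B$.

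*Finding many tests for each $B_i$.* On average, a member of $B$ is touched by at most 4 main tests and at most $4m/q$ tests in all. Call it *good* if these two numbers are at most 16 and $16m/q$. By Markov's inequality, at least half of $B$ is good. Hence at least $q/3$ of the sets $B_i$ have $b/4$ or more good members.

For such an $i$, let $X_i$ be the set of tests, other than the one in position $i$, that touch a good member of $B_i$. By condition 1, these good members are told apart by at most $|X_i|+t+1$ instances. Balance and (1) give
$$|X_i|+t+1\ \ge\ m\Big(\frac{b}{4M}\Big)^{1/\delta}\ \ge\ 2\beta m,\qquad\text{where }\beta=\frac{\eta\nu}{32}R^{-\lambda}.$$
Since $R\le m$ and $\lambda<1$, we have $\beta m\ge t+1$ for large $m$. Thus $|X_i|\ge\beta m$.

*Sampling.* Independently select each main test with probability $1/64$, and each other test with probability $p=q/(64m)\le1/64$. If the tests are pairs, also reverse each with probability $1/2$.

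Consider an $i$ as above and a test in $X_i$, and fix a good $c\in B_i$ touched by both. Both tests are selected with probability at least $p/64$. Both have value $+1$ on $c$ with probability at least $1/4$. No other test touching $c$ is selected with probability at least $1-16/64-(16m/q)p=1/2$. These events are independent, so the two tests form an edge with probability at least $p/512$.

Each pair is counted at most twice. The number $e$ of edges therefore satisfies
$$\mathbb E\,e\ \ge\ \frac12\cdot\frac q3\cdot\beta m\cdot\frac p{512}\ \ge\ 2^{-20}\beta R^2 .$$
The number $r$ of selected tests has $\mathbb E\,r\le R/32$, and so $\mathbb E\,r^2\le(\mathbb E\,r)^2+\mathbb E\,r\le R^2$. Hence some outcome has $e\ge2^{-21}\beta(R^2+r^2)$. Taking $n=\max(R,r)$ proves the lemma. □

It remains to supply tests that touch few descriptions. Pair tests always serve, and single tests serve when the Littlestone dimension is bounded.

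**Theorem 12 (Dense Graphs).** *Let $1<d<\infty$ and $\gamma<2-1/d$. For arbitrarily large $n$, some member of the family has a difference graph with at most $n$ vertices and at least $n^\gamma$ edges. If the Littlestone dimension is bounded, the same holds for near-miss graphs.*

*Proof.* Choose $\eta\in(0,1]$ and $\delta$ with $1+\eta<\delta<d$ and $2-(1+\eta)/\delta-\eta\ge\gamma$.

The ratio $|L|/|I|^\delta$ is unbounded in the family. Restricting a member to a nonempty $S$ that maximises $|L_S|/|S|^\delta$ makes it $\delta$-balanced without lowering the ratio. So there are $\delta$-balanced members with $M$, and hence $m$, arbitrarily large.

Given $n_0$, define
$$\mu(\nu)=\frac{\eta\nu}{4}\Big(\max\big\{n_0,\ (2^{26}/(\eta\nu))^{1/\eta}\big\}\Big)^{-2}.$$
If lemma 11 applies with $\mu=\mu(\nu)$, it gives $n\ge n_0$ and at least $n^{2-\lambda-\eta}\ge n^\gamma$ edges.

For difference graphs take $K=L$ and $\nu=1$. Theorem 7 with $\mu(1)$ gives $S_0$ and pair tests $(x,x')$ that satisfy both conditions.

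Now let the Littlestone dimension be at most $\ell$. Put $\nu_0=1$, $\nu_{i+1}=\mu(\nu_i)$ and $K_0=L$. If some instance splits $K_i$ into two parts larger than $\nu_{i+1}M$, let $K_{i+1}$ be a part of smaller Littlestone dimension. This process stops at some $i\le\ell$. Then $|K_i|\ge\nu_iM$, and every instance has a label that at most $\mu(\nu_i)M$ members of $K_i$ misclassify. These single tests satisfy both conditions with $K=K_i$ and $S_0=\emptyset$. Only $\ell+1$ parameter choices can occur, so $m$ may be taken large enough for all of them. □

## 4 Two Representations

Subsection 4.1 gives a representation whose cost depends on $\nabla$. Subsection 4.2 gives one whose cost depends on $\rho$.

### 4.1 Filter-Split Trees

Here $T$ is a set, since repetitions do not affect $VS(T)$. A labelled instance *conflicts* with $K\subseteq L$ if some member of $K$ misclassifies it. Given an integer $s$, it is *heavy* for $K$ if more than $|K|/s$ members do so, and *light* otherwise. Put
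$$C=1+2\nabla(L)\,(\ln(2N)+2).$$
The key fact is that $K$ can be divided, without knowledge of the training data, so that every light instance conflicts with few parts.

**Lemma 13.** *Let $|K|\ge s$. There is a random partition of $K$ into at most $s$ parts, each of size at most $2|K|/s$, such that every light labelled instance conflicts with at most $C$ parts in expectation.*

*Proof.* By the minimax theorem, it suffices to fix a distribution $\sigma$ on the light instances and find a partition with which $y\sim\sigma$ has at most $C$ conflicts in expectation.

Draw $z_1,z_2,\dots$ independently from $\sigma$. Put $c\in K$ in class $i$ if $z_i$ is the first term that $c$ misclassifies. Descriptions with no error on the support of $\sigma$ form singleton classes, which do not conflict with $y$. All classes have size at most $|K|/s$.

Suppose that $y$ conflicts with class $i$. The case $y=z_i$ occurs for at most one $i$. Otherwise the last two terms of $(z_1,\dots,z_i,y)$ are different, and some description errs at exactly those two positions.

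Pairs of positions with this property give distinct edges in the near-miss graph of the set of terms. There are thus at most $\nabla\min(i+1,2N)$ such pairs. By symmetry, the last pair is one of them with probability at most $\nabla\min(i+1,2N)/\binom{i+1}2$. The expected number of conflicting classes is therefore at most
$$1+\sum_{i<2N}\frac{2\nabla}{i}+\sum_{i\ge2N}\frac{4\nabla N}{i(i+1)}\ \le\ C .$$

Fix a sequence that meets this bound. Merge its classes one by one, closing a part as soon as it has at least $|K|/s$ members. This gives at most $s$ parts of size at most $2|K|/s$, and merging does not increase the number of conflicts. □

**The static tree.** Fix $\varepsilon\in(0,1]$ and $s=\lceil2C^{1/\varepsilon}\rceil$. Each node carries a set $K\subseteq L$, with tables of its conflicting and heavy instances. The root carries $L$. A nonempty node has two kinds of children.

- For each heavy labelled instance $z$, a *filter child* carries the members of $K$ that classify $z$ correctly.
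- If $|K|\ge s$, the *split children* carry the parts of one partition drawn from lemma 13, with fresh randomness at each node.

Every edge multiplies the size by at most $1-1/s$. So the nonempty nodes occupy at most $h=\lfloor s\ln N\rfloor+1$ levels. A path contains at most $j=\ln N/\ln(s/2)$ splits, and $C^j\le N^\varepsilon$.

**The active subtree.** The training set selects a subtree, starting at the root. An active node $v$ keeps the list $T_v$ of training instances that conflict with its set.

1. If $T_v$ is empty, $v$ is an active leaf.
2. If $T_v$ contains a heavy instance, the filter child of the least such instance, in a fixed order, is active.
3. Otherwise all split children are active. They exist, because every conflicting instance is heavy when $|K|<s$.

In case 1, $K\subseteq VS(T)$. In the other cases, $VS(T)\cap K$ is the disjoint union of the corresponding sets of the active children. So each active node obtains the piece $VS(T)\cap K$ with fewer than $s$ unions, and the root holds $VS(T)$. The stock consists of the sets of the nodes and the pieces of the initial active subtree.

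**Retraction.** To retract $z$, descend through the active nodes whose lists contain $z$, deleting it from each. A node whose list becomes empty turns into a leaf. At a node that was filtered by $z$, rebuild the active subtree below it. Every other node keeps its active children. Recompute the pieces on the way back.

The next theorem says that a typical instance has little influence on this structure.

**Theorem 14.** *The filter-split tree has size $\exp\big((\nabla\log N)^{O(1/\varepsilon)}\big)$. For every fixed nonempty $T$, retracting a uniformly random member takes expected time $N^{2\varepsilon}(\nabla\log N)^{O(1/\varepsilon)}$.*

*Proof.* The tree has at most $h+1$ levels, and a node has at most $2N+s$ children. This gives the size.

Condition on the random choices above an active node $v$, and fix $z\in T_v$. Give each active descendant whose list contains $z$ the weight $C^{-k}$, where $k$ counts the splits on the path from $v$. A filtering node passes $z$ to at most one child. At a splitting node $z$ is light, so it passes to at most $C$ children in expectation. Hence the expected total weight on each level is at most 1. The expected number of nodes on a level that list $z$ is then at most $C^j\le N^\varepsilon$. With $\Phi=hN^\varepsilon$ we obtain
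$$\mathbb E\sum_{u\text{ active, at or below }v}|T_u|\ \le\ \Phi\,|T_v|.\tag{2}$$

Keep the lists in balanced search trees. Then building or visiting a node takes time $O(s\log N)$ per list entry handled.

Now sum the cost of retracting $z$ from $T$ over all $z\in T$. By (2), the expected number of visits is at most $\Phi|T|$. An active node $v$ is rebuilt for at most one $z$, its least heavy instance. The list $T_v\setminus\{z\}$ is determined by the choices above $v$. So (2) applies to the new subtree, which has at most $\Phi|T_v|$ list entries in expectation. Summing over $v$ and using (2) at the root bounds all rebuilding by $\Phi^2|T|$ entries in expectation.

Dividing by $|T|$ gives expected time $O(\Phi^2s\log N)$. □

The active subtree depends only on the static tree and the current training set. So the bound holds at every step when the instances are retracted in random order.

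### 4.2 Crossing Orders

The second representation uses the reweighting method of Chazelle and Welzl [7]; see [4] for general growth functions. We include the argument to obtain a bound in terms of $\rho$ alone.

**Lemma 15.** *The descriptions can be ordered so that, for every $x$, the value $c(x)$ changes $O(\rho\log^2N)$ times along the order.*

*Proof.* Let $M=|L|\ge2$, and give the instances positive weights. We claim that among any $k\ge2$ descriptions, two differ on at most a fraction $\theta_k=4\rho\ln M/k$ of the weight.

For $k<2\rho$ this is trivial. Otherwise sample $\lceil k/\rho\rceil-1\ge k/(2\rho)$ instances independently, in proportion to their weights. The sample has fewer than $k$ labellings, so two of the descriptions agree on it. If the claim failed, each pair would agree with probability at most $M^{-2}$, and a union bound gives a contradiction.

Start with unit weights. Repeatedly join the closest two remaining descriptions by an edge, double the weights of the instances on which they differ, and discard one of the two. This builds a spanning tree. The final total weight is at most $|I|\prod_{k=2}^M(1+\theta_k)\le|I|\exp(4\rho\ln^2M)$. So each instance separates the ends of $O(\rho\log^2N)$ edges. Listing the tree in depth-first order at most doubles this number. □

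**Theorem 16.** *After polynomial preprocessing, exact and best-fit version spaces can be maintained piecewise, with worst-case time $O(\rho\log^3N)$ for each of the four operations. Weighted voting needs $O(\rho\log^3N)$ arithmetic steps per addition, retraction or vote.*

*Proof.* Build a balanced binary tree on the order of lemma 15. Each node has an offset, and the number of errors of a description is the sum of the offsets on its path. A node also stores the least offset sum from itself down to a leaf, and the piece of leaves attaining it. Both follow from its children with at most one union.

The descriptions that misclassify a labelled instance form $O(\rho\log^2N)$ intervals. An interval is the union of $O(\log N)$ subtrees, whose roots have $O(\log N)$ ancestors in total. Addition and retraction change the offsets of these roots by $\pm1$ and update the ancestors.

The root holds the best-fit space. The exact space has collapsed if and only if the minimum at the root is positive. To classify $x$, compare the least error on the intervals that cover $x$ with the least error on the others.

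For weighted voting, use multiplicative offsets, and store sums of weights instead of minima. □

## 5 Lower Bounds

Subsection 5.1 shows that a dense graph makes retraction expensive. Subsection 5.2 treats weighted voting.

### 5.1 Piecewise Representations

Consider a graph of tests with $n\ge6$ vertices and $e$ edges. Keep one witness per edge, and only the instances that occur in the tests. The resulting language belongs to the family and has size $N\le e+2n$. We identify its descriptions with the edges.

For single tests, the training data are the tests themselves. A pair test $f=(x,x')$ contributes $x$ as a negative and $x'$ as a positive instance, and $c$ makes $1+f(c)$ errors on these two.

Order the tests at random, and retract the instances of the set $U$ of the first $\lfloor n/2\rfloor$ tests. If $U$ contains an edge, the best-fit version space is now the set of edges inside $U$. For single tests this set is also the exact version space.

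**Theorem 17.** *Let the stock have at most $\Lambda\ge1$ pieces, and put $k=\lceil\log_2\Lambda\rceil+5$. These retractions need at least $e/(6k^2)-1$ unions in expectation. In particular, if $e\ge n^\gamma$ with $\gamma>1$ and the stock is subexponential, the mean cost per retraction is at least $N^{1-1/\gamma-o(1)}$.*

*Proof.* Fix the random choices of the representation. A given set of $k$ vertices lies in $U$ with probability at most $2^{-k}$. So, except with probability $1/32$, every stock piece whose edges lie inside $U$ spans fewer than $k$ vertices. Such a piece has at most $k^2/2$ edges.

The expected number of edges inside $U$ is at least $e/8$. The exceptional event contributes at most $e/32$ to it. The version space is a union of stock pieces that it contains. So the expected number of stock pieces used is at least $(3e/32)/(k^2/2)\ge e/(6k^2)$. Joining $a$ pieces takes at least $a-1$ unions.

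For the last claim, there are at most $n$ retractions, and $e/n\ge e^{1-1/\gamma}\ge(N/3)^{1-1/\gamma}$. □

### 5.2 Arithmetic Programs

An *arithmetic program* starts with finitely many real numbers in memory, which may depend arbitrarily on the language and the prior. A step reads at most two numbers. It performs one of $+,-,\times,\div$, a comparison, a copy or an output. Discrete computation and addressing are free. The proof below uses the transcendence-degree method of Motzkin and Belaga (see [5, chapter 5]).

**Theorem 18.** *Every language with $|L|\ge2$ has a prior for which every arithmetic program for weighted voting spends at least $\rho/8$ steps on some operation.*

*Proof.* Let $S=\{x_1,\dots,x_m\}$ attain $\rho$. Choose priors that are algebraically independent over $\mathbb Q$. For $\tau\in L_S$, let $q_\tau$ be the fraction of the prior on descriptions with restriction $\tau$. The $q_\tau$ generate a field of transcendence degree $|L_S|-1$.

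Let $E$ be the field generated by the priors and the initial memory. Choose penalties $\theta_1,\dots,\theta_m\in(0,1)$ that are algebraically independent over $E$. Start with no training data. For $i=1,\dots,m$, ask for the vote $v_i$ for $x_i$, and then add $x_i$ as a negative instance with penalty $\theta_i$. This multiplies the total weight by $1-(1-\theta_i)v_i$. Hence
$$\prod_{i=1}^m\big(1-(1-\theta_i)v_i\big)=\sum_{\tau\in L_S}q_\tau\prod_{i=1}^m\theta_i^{\tau(x_i)}=:P(\theta).$$

Let $F\subseteq E$ be the field generated by the initial numbers read during this run. All outputs lie in $F(\theta)$. So $PQ_1=Q_2$ for some polynomials $Q_1\ne0$ and $Q_2$ over $F$. By the choice of $\theta$, this is an identity of polynomials over $E$.

Apply an $F$-linear projection $E\to F$ to the coefficients. It gives $P'Q_1=Q_2$, where $P'$ is the projection of $P$. Thus $P=P'$, and every $q_\tau$ lies in $F$.

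So at least $|L_S|-1$ numbers were read in $2m$ operations. Some operation therefore took at least $(|L_S|-1)/(4m)\ge(\rho-1)/4$ steps. Finally, $|L|\ge2$ implies $\rho\ge2$. □

## 6 When Retraction Is Cheap

We now combine the preceding sections. Theorems 19 and 20 concern piecewise representations with subexponential stock. A lower bound is understood to hold on arbitrarily large members of the family.

For exact version spaces, dense near-miss graphs are the only obstacle to random retraction.

**Theorem 19 (Exact Version Spaces).** *Consider any hereditary family.*

1. *If it is sparse, instances can be retracted in random order in expected time $N^{o(1)}$ each.*
2. *Otherwise there is a $\tau>0$ such that retraction in random order has mean cost at least $N^\tau$.*
3. *If the Littlestone dimension is bounded, the family is sparse if and only if $d=1$. In that case all four operations take worst-case time $N^{o(1)}$ after polynomial preprocessing. Otherwise part 2 holds for every $\tau<(d-1)/(2d-1)$.*

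*Proof.* For part 1, apply theorem 14 with $\nabla=N^{o(1)}$, and let $\varepsilon$ tend to 0 slowly enough that $(\nabla\log N)^{1/\varepsilon}=N^{o(1)}$.

A family that is not sparse has, for some $\gamma>1$, arbitrarily large near-miss graphs with $e\ge n^\gamma$. Theorem 17 then gives part 2.

For part 3 with $d=1$, use lemma 6 and theorem 16. For $d>1$, use theorems 12 and 17. As $\gamma$ tends to $2-1/d$, the exponent $1-1/\gamma$ tends to $(d-1)/(2d-1)$. □

The random order in part 1 cannot be replaced by an arbitrary sequence of operations.

*Example 2.* In the sparse language $L_k^\le$, start with all $y_j$ negative and retract a random half of them. For each $a<k$ in turn, add $x_a$ as positive and $x_{a+1}$ as negative, and then retract both. This produces $k-1$ disjoint version spaces of $\lfloor k/2\rfloor$ descriptions each. As in theorem 17, with probability at least $31/32$ all stock pieces inside them have $N^{o(1)}$ members. So $O(k)$ operations cost $k^{2-o(1)}$ unions. □

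With noisy data, the density alone decides.

**Theorem 20 (Best-Fit Version Spaces).** *A hereditary family allows worst-case retraction cost $N^{o(1)}$ if and only if $d=1$. For finite $d$, all four operations take time $N^{1-1/d+o(1)}$ after polynomial preprocessing. For $1<d<\infty$, retraction costs at least $N^\tau$ for every $\tau<(d-1)/(2d-1)$.*

*Proof.* The upper bound follows from lemma 6 and theorem 16. The lower bound follows from theorems 12 and 17, applied to difference graphs. If $d=\infty$, the family contains every $L_k^=$, and theorem 17 applies to $K_{k,k}$. □

For weighted voting the two bounds meet, language by language.

**Theorem 21 (Weighted Voting).** *For every language with $|L|\ge2$ and a worst-case prior, the optimal arithmetic cost per operation lies between $\rho/8$ and $O(\rho\log^3N)$. For every hereditary family of finite density, its exponent is exactly $1-1/d$.*

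*Proof.* Combine theorems 16 and 18 with lemma 6. □

**Table 1.** Conditions for subpolynomial cost

| Task | Cost $N^{o(1)}$ if and only if | Model of the lower bound |
|---|---|---|
| Exact, random retraction | the family is sparse | piecewise |
| Exact, worst case, bounded Littlestone dimension | $d=1$ | piecewise |
| Best-fit, worst case | $d=1$ | piecewise |
| Weighted voting, worst case | $d=1$ | arithmetic |

## 7 Comparison with Relevant Work

Hirsh, Mishra and Pitt [14] tie polynomial-time reasoning with version spaces to the consistency problem. This does not distinguish an update from a recomputation. The boundary sets of [21] avoid recomputation and handle implicitly given languages, which our preprocessing must list. They are not piecewise representations, and the closure property behind their collapse test can be lost under a side constraint. The two approaches thus complement each other. For conjunctions over $k$ nominal attributes, each instance is covered by at most $2^k$ descriptions, so $\rho\le2^k+1$. Theorem 16 then gives time $O(2^k\log^3N)$ for instances of either sign, under any side constraint.

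Recent work on unlearning [12,8] relates retraction to the star number and the eluder dimension. It measures memory rather than the cost of an operation.

The upper bound in subsection 4.2 is an application of [7], as are the matrix-vector algorithms of [2]. Semigroup lower bounds are classical for particular geometric ranges [11,6]. Conditional lower bounds are known for particular dynamic problems [15] and for the hardest matrices of a given VC density [1]. Those results exhibit some hard family. Theorems 20 and 21 show that every hereditary family with $d>1$ is hard.

Geometric structures for random updates [20] and shallow partitions [18] rely on cells of constant complexity. Theorem 14 needs only a bound on near-miss graphs, at the price of more storage. The symmetry argument in lemma 13 follows the sampling method of Clarkson and Shor [9]. Filtering by heavy instances resembles the container method of Kleitman and Winston [16].

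The closest structural result is that monadically dependent graph classes have almost linear neighbourhood complexity [10]. Theorem 12 gives an exact obstruction to almost linear growth in any hereditary family of finite density, with an explicit exponent. It is exact because a difference graph with $n$ vertices has at most $\pi(2n)$ edges.

## 8 Conclusion

For piecewise representations, retraction is expensive exactly when the languages contain dense graphs. Near-miss graphs govern exact version spaces under random retraction. Difference graphs govern best-fit version spaces, and dense ones appear exactly when the VC density exceeds 1. For weighted voting, the trace ratio gives the cost for each language.

Four questions are left open. We do not know whether filter-split trees can have polynomial size; theorem 14 gives quasi-polynomial size for fixed $\varepsilon$ and polylogarithmic $\nabla$. The exponents in theorem 20 differ by a factor below 2. Worst-case retraction for exact version spaces is not classified for sparse families with $d>1$. Finally, we have not extended the piecewise lower bounds to arbitrary programs.
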